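# Smooth at a Price: the exact limit of time-averaged Spectral Clustering in the Dynamic Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to cluster a dynamic graph is to apply Spectral Clustering (SC) to a weighted average of its past adjacency matrices. Keriven and Vaiter proved that this is consistent in the Dynamic Stochastic Block Model (DSBM), even at bounded degree, if the communities move slowly enough. We determine the weakest signal that the method can detect, over all choices of weights. Normalize the signal-to-noise ratio $\theta$ so that the dynamic Kesten–Stigum threshold is $\theta=1$. For slowly moving communities and $\theta\le 4/3$, every choice of weights embeds the communities as asymptotically identical point clouds. The constant $4/3$ is sharp. It is approached by a $\mathrm{sech}^2$ window, which gives almost no weight to the present snapshot. We also find the exact thresholds of non-increasing, uniform and exponential weights, which are about $1.43$, $1.51$ and $1.61$. Under a slightly stronger density condition, matrix-valued weights succeed for every $\theta>1$, so the loss is caused by the averaging.

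## 1 Introduction

In the DSBM of Yang et al. [YCZ+11], each node moves between communities according to a Markov chain, and a fresh block model graph is drawn at each time. One snapshot may be too sparse to reveal anything. A popular remedy is to run SC on

$$A^\beta=\sum_{k=0}^t\beta_kA_{t-k}$$

or on its normalized Laplacian.

Building on [LR15, PZ19], Keriven and Vaiter [KV22] proved consistency of this method for a general family of weights. Their result covers bounded degrees when a fraction $1/\log^2n$ of the nodes moves at each step. It is an upper bound, of the same order for a sliding window as for exponential forgetting. We ask how much could be gained from a sharper analysis together with the best possible weights.

**Thresholds for Spectral Clustering.** In the static model with large degrees, the leading eigenvectors become informative exactly at the Kesten–Stigum threshold [NN12]. This is an instance of the phase transition of spiked random matrices [BBP05, BN11]. Sums of layers that share one membership vector behave similarly [TSSM16], and their optimal weights are studied in [HWF20]. For moving communities, the guarantees we know for smoothed SC are sufficient conditions [PZ19, KV22, LL24].

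Ghasemian et al. [GZC+16] conjectured a dynamic detectability threshold, which is $\theta=1$ in our notation. Dall'Amico, Couillet and Tremblay [DCT20] designed a Bethe-Hessian to reach it, and observed numerically that averaging falls short. Information-theoretic limits for finitely many snapshots are studied in [YLS24]. Optimal spectral methods for finitely many Gaussian matrices with correlated spikes are given in [YSL26, DHL26]. To our knowledge, the threshold of smoothed SC in the Markov DSBM was not known, even for the two usual windows.

**Contributions.**

- We show that the success of smoothed SC is governed by one eigenvalue of a deterministic operator acting on the time axis. For the adjacency matrix, the negative half allows arbitrary real weights, including those for which concentration fails.
- Our main result optimizes over the weights. The best threshold is exactly $4/3$. Every non-increasing window is bounded away from it, and exponential forgetting is worse than a sliding window.
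- When a constant fraction of the nodes moves at each step, a case raised in [KV22], we show that the best threshold is again strictly above $1$.
- We adapt the block-matrix approach of [YSL26, DHL26] to show that the communities can indeed be detected for $1<\theta\le4/3$.

**Outline.** Section 2 describes the model. Section 3 reduces SC to an eigenvalue problem in time, and Section 4 solves the resulting optimization. Section 5 treats matrix weights. The main proofs are in Section 6 and the remaining ones in the Appendix.

## 2 Framework and notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\lambda_1(M)\ge\lambda_2(M)\ge\dots$ for eigenvalues, and $\mathbf e=n^{-1/2}(1,\dots,1)^\top$. For vectors and matrices, $o_P(1)$ refers to $\|\cdot\|$. "W.h.p." means with probability tending to one. The number of communities $K\ge2$ is fixed. The other model parameters, the time $t$ and the weights may depend on $n$.

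**Dynamic SBM.** The labels $\sigma_i(0),\dots,\sigma_i(t)\in[K]$ of the $n$ nodes are independent Markov chains with uniform initial law. At each step, a node moves with probability $\varepsilon\in(0,1-1/K)$ to a uniformly chosen other community. Given the labels, the edges of $A_0,\dots,A_t$ are independent. They have probability $\alpha$ within communities and $\tau\alpha$ across, where $\tau\in(0,1)$. There are no loops.

Choose $\chi(1),\dots,\chi(K)\in\mathbb R^{K-1}$ with $\langle\chi(a),\chi(b)\rangle=K1_{a=b}-1$. Let $X_k$ be the matrix with rows $x_{ik}=\chi(\sigma_i(t-k))$, so that $X_0$ holds the current labels. The rows are centered, and

$$\mathbb E\,x_{ij}x_{ik}^\top=\Sigma_{jk}I,\qquad \Sigma_{jk}=\eta^{|j-k|},\qquad \eta=e^{-h}=1-\tfrac{K}{K-1}\varepsilon .$$

**Signal-to-noise ratio.** Put

$$d=n\alpha,\qquad s=\frac{d(1-\tau)^2}{K^2},\qquad \theta_n=s\,\frac{1+\eta^2}{1-\eta^2}=s\coth h .$$

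We assume throughout that

$$d\gtrsim1,\qquad \alpha\to0,\qquad d/\varepsilon\to\infty,\qquad\theta_n\to\theta\in(0,\infty).$$

Since $\tanh h\le4\varepsilon$, this forces $\tau\to1$. The sparse regime of [KV22], with $d\asymp1$ and $\varepsilon\asymp\log^{-2}n$, is included by taking $1-\tau\asymp1/\log n$.

**Smoothed matrices.** The weights are deterministic real numbers. Their scale is irrelevant, so we normalize them by $\|\beta\|=1$. Let $q^2=d/\|\beta\|_\infty^2$. We call the weights *regular* if $\beta\ge0$ and $q^2\gg\log n$. For a window of length $r$, this reads $rd\gg\log n$, essentially the sparsity condition of [KV22].

The normalized Laplacian is $\mathcal L(A^\beta)=D^{-1/2}A^\beta D^{-1/2}$, where $D$ is the degree matrix. We consider it only for regular weights.

**Success and failure.** Let $U\in\mathbb R^{n\times K}$ hold orthonormal eigenvectors for the $K$ largest eigenvalues. SC clusters the points $\sqrt n\,U_i$, where $U_i$ is the $i$th row. We call $U$ *blind* if

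$$\sup_\phi\Big\|\frac1n\sum_i\phi(\sqrt n\,U_i)\,x_{i0}\Big\|=o_P(1),$$

where $\phi$ ranges over $1$-Lipschitz functions with $|\phi|\le1$. Equivalently, the point clouds of the $K$ communities have asymptotically the same empirical distribution.

We call $U$ *informative* if $\|U^\top X_0\|_F\ge c\sqrt n$ w.h.p. for some $c>0$. Truncating the coordinate functions shows that a blind embedding has $\|U^\top X_0\|_F=o_P(\sqrt n)$.

**Remark 1.** Add Gaussian noise of arbitrarily small fixed variance to each point of a blind embedding. Then every nearest-center clustering, even one whose $K$ centers are chosen by an oracle, has accuracy $1/K+o_P(1)$. Indeed, the cells form a VC class, and their Gaussian-smoothed indicators are uniformly Lipschitz.

## 3 From Spectral Clustering to an eigenvalue problem in time

Define

$$T=\sqrt s\;\Sigma^{1/2}\,\mathrm{diag}(\beta)\,\Sigma^{1/2}.$$

Let $\mu_1,\mu_2,\dots$ be its eigenvalues, ordered by decreasing modulus and completed by zeros. Write its orthonormal eigenvectors as $\Sigma^{1/2}c_l$. If $\beta\ge0$, the Perron–Frobenius theorem shows that $\mu_1$ is simple and that we may take $c_1\ge0$.

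**Theorem 1.** *For any weights with $\limsup|\mu_1|\le1$, the embedding of $A^\beta$ is blind. If the weights are regular, so is that of $\mathcal L(A^\beta)$.*

Above this threshold we obtain the whole distribution of the embedding.

**Theorem 2.** *Suppose that the weights are regular, $\mu_1\to\mu>1$ and $\limsup\mu_2<\mu$. Let $U=(u_1,U')$ be the embedding of $A^\beta$ or $\mathcal L(A^\beta)$, and put $y_i=\sum_kc_{1k}x_{ik}$.*

*Then $u_1=\pm\mathbf e+o_P(1)$, and there is a random orthogonal matrix $O$ such that, for every bounded Lipschitz $\phi$,*

$$\frac1n\sum_i\phi\big(x_{i0},\sqrt n\,(U'O)_i\big)=\mathbb E\,\phi\Big(x_{10},\ \sqrt{1-\mu^{-2}}\;y_1+\mu^{-1}g\Big)+o_P(1),$$

*where $g$ is an independent standard Gaussian vector. Moreover,*

$$\tfrac1n\|U^\top X_0\|_F^2=(K-1)(1-\mu^{-2})(\Sigma c_1)_0^2+o_P(1).\tag{1}$$

For $K=2$, this gives the asymptotic misclassification rate of the signs of the second eigenvector. It equals $\mathbb E\,\Phi(-\sqrt{\mu^2-1}\,x_{10}y_1)$, where $\Phi$ is the standard normal distribution function.

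## 4 Optimal weights

### 4.1 Slowly moving communities

We consider four classes of weights:

- all real weights;
- non-negative, non-increasing weights;
- uniform weights on the last $r$ snapshots;
- exponential weights, proportional to $\lambda(1-\lambda)^k$ for $k<t$ and to $(1-\lambda)^t$ for $k=t$, with the burn-in condition $(1-\lambda)^t\le\lambda$.

Let $v_\omega=\sqrt{(1-\omega^2)/2}$, and let $j_{\nu-1}$ be the first positive zero of the Bessel function $J_{\nu-1}$. The constants attached to the four classes are

$$\begin{aligned}
\theta_{\rm all}&=\frac43,\\
\theta_{\rm mono}&=\min_{0<\omega\le1}\Big\{\frac{(1+\omega^2)^2}{4\omega}\Big(\arctan\frac1\omega+\arctan\frac{v_\omega}\omega\Big)+\frac23-v_\omega+\frac{v_\omega^3}3\Big\},\\
\theta_{\rm unif}&=\min_{\omega>0}\frac{(1+\omega^2)^2}{2\omega}\arctan\frac1\omega,\qquad\quad
\theta_{\exp}=\inf_{\nu>0}\frac{j_{\nu-1}^4}{16\nu^3}.
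\end{aligned}$$

The following is our main result.

**Theorem 3.** *Let $\varepsilon\to0$. Fix one of the four classes and let $\theta_*$ be its constant.*

*(a) If $\theta\le\theta_*$, the embedding of $A^\beta$ is blind for every sequence of weights in the class. For regular weights, so is that of $\mathcal L(A^\beta)$.*

*(b) Suppose that $\theta>\theta_*$, $d/\varepsilon\gg\log n$ and $t\gg\varepsilon^{-1}\log(1/\varepsilon)$. Then the class contains regular weights for which both embeddings are informative. For the class of all weights, one can take*

$$\beta_k\propto\mathrm{sech}^2(kh-x_0)$$

*with $x_0$ a large enough constant depending on $\theta$.*

| Weights | Threshold | Best choice |
|---|---|---|
| Exponential | $\approx1.61$ | $\lambda\approx0.6\,h$ |
| Uniform | $\approx1.51$ | $r\approx2.3/h$ |
| Non-increasing | $\approx1.43$ | flat up to $k\approx1.5/h$, then a $\mathrm{sech}^2$ tail |
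| All real weights | $4/3$ | $\mathrm{sech}^2(kh-x_0)$ with $x_0\to\infty$ |
| Matrices (Section 5) | at most $1$ | |

*Table 1: Thresholds as $\varepsilon\to0$. The decimals are numerical evaluations of the one-variable formulas above.*

Thus the weakest signals about the *current* communities are detected only by windows that favor older snapshots over the current one. Also, exponential forgetting comes last at the threshold. For tracking a single hidden chain with rare switches, the order of the two usual windows is the opposite [PN26].

### 4.2 Constant switching probability

**Proposition 1.** *Let $\varepsilon$ be fixed, and put*

$$\theta_*(\eta)=\frac{\coth h}{\sup_\beta\|\Sigma^{1/2}\mathrm{diag}(\beta)\Sigma^{1/2}\|^2},$$

*where $\beta$ ranges over unit vectors of any finite length. Then $\theta_*(\eta)>1$. If $\theta\le\theta_*(\eta)$, the conclusion of Theorem 3(a) holds for all weights. If $\theta>\theta_*(\eta)$, $d\gg\log n$ and $t\to\infty$, some regular weights give informative embeddings.*

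*Proof.* The negative statement is Theorem 1. Replacing $\beta$ by $|\beta|$ does not decrease the norm, so the positive statement is Theorem 2 for a fixed non-negative $\beta$.

Let $\varrho=\|\Sigma^{1/2}\mathrm{diag}(\beta)\Sigma^{1/2}\|$, and extend $\beta$ by zero to $\mathbb Z$. Bounding $\varrho$ by the Frobenius norm gives

$$\varrho^2\le\sum_{j,k}\beta_j\beta_k\eta^{2|j-k|}=\coth h-\sum_{m\ge1}\eta^{2m}\sum_k(\beta_{k+m}-\beta_k)^2 .$$

From $2\|\beta\|_\infty^2\le\sum_k|\beta_{k+1}^2-\beta_k^2|$ and Cauchy–Schwarz, we get $\sum_k(\beta_{k+1}-\beta_k)^2\ge\|\beta\|_\infty^4$. Also $\varrho\le\|\beta\|_\infty\coth(h/2)$. Hence

$$\varrho^2+\eta^2\tanh^4(h/2)\,\varrho^4\le\coth h,$$

which keeps $\varrho^2$ bounded away from $\coth h$. ∎

## 5 Beyond scalar weights

To attribute the factor $4/3$ to the method, we need another method that works below it. Let $p=\alpha(\tau+(1-\tau)/K)$ be the mean edge probability. Cut the past into $L$ blocks of $r=\lfloor b/h\rfloor$ snapshots, and set

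$$M_j=\frac1{\sqrt{rd}}\sum_{k=(j-1)r}^{jr-1}\big(A_{t-k}-p(11^\top-I)\big).$$

**Theorem 4.** *Suppose that $\varepsilon\to0$, $t\varepsilon\to\infty$, $d/\varepsilon\gg\log^4n$ and $\theta>1$. There are $b$, $L$ and symmetric $L\times L$ matrices $B_1,\dots,B_L$, depending only on $\theta$, such that the leading unit eigenvector of*

$$\mathcal M=\sum_jB_j\otimes M_j-\sum_jB_j^2\otimes I,$$

*reshaped as an $n\times L$ matrix, is informative.*

The construction is of the kind used for Gaussian views in [YSL26, DHL26]. The proof, in Appendix A.4, must also deal with sparse noise, with labels that move inside each block, and with recovery at the last time step.

## 6 Proofs

### 6.1 Preliminaries

Convergence in probability can be checked along subsequences. We may therefore assume that each $\mu_l$ has a limit $\bar\mu_l$, and that $q$ is either bounded or tends to infinity.

We first make the main part of the noise independent of the labels. Let $A^0_k$ be Erdős–Rényi graphs with parameter $\tau\alpha$, independent of each other and of the labels. Let $\iota^k_{ij}$ indicate that $\sigma_i(t-k)=\sigma_j(t-k)$. Let $\mathcal F$ be generated by the labels and the $A^0_k$. Given $\mathcal F$, draw graphs $A'_k$ with independent edges of probability $\pi\iota_{ij}^k$, where $\pi=\alpha(1-\tau)/(1-\tau\alpha)$.

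We can realize $A_{t-k}$ as the union of $A_k^0$ and $A_k'$. Omitting indices, each off-diagonal entry is

$$A=(A^0-\tau\alpha)+p+\frac{\alpha(1-\tau)}K(K\iota-1)+(1-A^0)(A'-\pi\iota)-\pi\iota(A^0-\tau\alpha).$$

Multiply by $\beta_k/\sqrt d$ and sum over $k$. With $a=np\sum_k\beta_k/\sqrt d$, the five terms give, in order,

$$M:=d^{-1/2}A^\beta+\tfrac anI=H+a\,\mathbf e\mathbf e^\top+S+\Delta+R.\tag{2}$$

The matrices $H,S,\Delta,R$ have zero diagonal and the following properties.

- $H$ is independent of the labels. Its upper entries are i.i.d. and centered, with $\mathbb EH_{12}^2=(1-o(1))/n$ and $\mathbb EH_{12}^4\le3n^{-2}+(nq^2)^{-1}$.
- $S_{ij}=\frac{\sqrt s}n\sum_k\beta_k\langle x_{ik},x_{jk}\rangle$.
- Given $\mathcal F$, the upper entries of $\Delta$ are independent and centered, with variance at most $\pi/d=o(1/n)$.
- $\mathbb E\|R\|_F^2\le n\pi^2=O(\alpha s)\to0$. We only use $\|R\|=o_P(1)$.

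Put $N=H+a\,\mathbf e\mathbf e^\top$. The next three lemmas are proved in the Appendix.

**Lemma 1 (Noise).** *For all weights,*

$$\sup_{\|u\|\le1}\|Hu\|_1=O_P(\sqrt n),\qquad\sup_{\|u\|\le1}\|\Delta u\|_1=o_P(\sqrt n).$$

*For regular weights, $\|H\|\le2+o_P(1)$ and $\|\Delta\|=o_P(1)$.*

Let $Y_l=n^{-1/2}\sum_kc_{lk}X_k$. For $\xi>0$, let $Y$ collect the columns of those $Y_l$ with $|\bar\mu_l|>\xi$. Let $\mathcal D$ be the diagonal matrix of the corresponding $\bar\mu_l$, each repeated $K-1$ times.

**Lemma 2 (Signal).** *The matrix $\sqrt n\,Y$ has a fixed number of columns. Its rows are i.i.d., centered and bounded, with identity covariance. Moreover,*

$$\limsup_n\mathbb E\|S-Y\mathcal DY^\top\|^4\le K\theta\xi^2.$$

*In particular, $\|S\|=O_P(1)$.*

**Lemma 3 (Laplacian).** *For regular weights, an increasing affine function of $\mathcal L(A^\beta)$, conjugated by an orthogonal matrix $I+o_P(1)$, equals $M+o_P(1)$.*

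Since $R$ may be any $o_P(1)$ matrix, Lemma 3 shows that it suffices to prove Theorems 1 and 2 for $M$.

We often use the following variance computation. If $(v_i,v_i')$ are i.i.d. bounded centered pairs and $G$ is deterministic, then

$$\mathbb E\Big|\tfrac1nv^\top Gv'-\mathbb E[v_1v_1']\,\tfrac1n\mathrm{tr}\,G\Big|^2\lesssim\frac{\|G\|^2}n.\tag{3}$$

If $q\to\infty$, then $n\mathbb EH_{12}^4\to0$, which implies Lindeberg's condition. The empirical spectral law of $H$ then converges to the semicircle law on $[-2,2]$ [Pas72]. By interlacing, so does that of $N$. Let $m(z)$ be its Stieltjes transform, so that $m+1/m=-z$ and $|m|<1$.

For regular weights, $a\sim\sqrt d\,\|\beta\|_1\ge q\to\infty$. Then $\lambda_1(N)\to\infty$, and the other eigenvalues of $N$ lie in $[-\|H\|,\|H\|]$. The resolvents of $H$ and $N$ at a fixed $z>2$ are therefore bounded on an event of probability $1-o(1)$ that depends only on $H$. We set them to zero outside this event.

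**Lemma 4.** *Let $q\to\infty$. Fix $z$ with $\Im z>0$, or a real $z>2$ if the weights are regular. Put $G=(N-z)^{-1}$, and let $y$ be a column of $Y_l$ with $\bar\mu_l\ne0$. Then*

$$y^\top Gy=m(z)+o_P(1),\qquad (M-z)Gy=(1+\bar\mu_lm(z))\,y+o_P(1).$$

*Proof.* By (3), $Y^\top GY=m(z)I+o_P(1)$. Lemma 2 with $\xi\to0$ gives $SGy=\bar\mu_lm(z)y+o_P(1)$. The vector $Gy$ is bounded and $\mathcal F$-measurable, so $\mathbb E\|\Delta Gy\|^2\to0$. Now use (2). ∎

### 6.2 Blindness: proof of Theorem 1

The idea is that the leading eigenvectors lie near a small set that does not depend on the labels.

**Claim.** *For every $\xi\in(0,1)$, there is a set $\mathcal U\subset\mathbb R^n$, determined by $N$, such that the following holds with probability at least $1-\xi-o(1)$. The set has at most $e^{\xi n}$ elements, and every column $u$ of $U$ satisfies $\|u-u'\|_1\le2\xi\sqrt n$ for some $u'\in\mathcal U$.*

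Assume the Claim, fix $\phi$, and condition on $N$. By Hoeffding's inequality and a union bound, the average in the definition of blindness is w.h.p. $O(\sqrt\xi)$ for all matrices with columns in $\mathcal U$ simultaneously. Passing to $U$ changes it by $O(\xi)$.

All but $\xi n$ of the points $\sqrt n\,U_i$ lie in the ball of radius $\sqrt{K/\xi}$. On this ball, finitely many test functions approximate all the others within $\xi$. So the supremum over $\phi$ is also $O(\sqrt\xi)$, and letting $\xi\to0$ proves the theorem. It remains to prove the Claim.

**Large eigenvalues.** If $Mu=Eu$ and $\|u\|=1$, then

$$Eu-a\langle\mathbf e,u\rangle\mathbf e=(H+S+\Delta+R)u.$$

By Lemmas 1 and 2, the right side has $\ell^1$ norm $O_P(\sqrt n)$, uniformly in $u$. Hence there is a constant $E_0$ such that, with probability at least $1-\xi$, every unit eigenvector with $|E|>E_0$ is within $\ell^1$ distance $\xi\sqrt n$ of some $c\,\mathbf e$. Necessarily $|c|\le2$. A finite grid of multiples of $\mathbf e$ covers these eigenvectors.

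**Bounded $q$.** Here $d\asymp1$, and $|\beta_k|/\sqrt d=1/q$ for some $k$. Fix an integer $\ell$. W.h.p., the graph $A_k^0$ has $K+1$ components that are stars with $\ell$ leaves [ER60]. Select them using $A^0_k$ alone.

On their vertices, $H+\Delta$ equals $\pm1/q$ times the adjacency matrix of the stars, up to $o_P(1)$. Indeed, there are boundedly many entries, and the other contributions to each have conditional second moment $O(1/n)$. A star has eigenvalues $\pm\sqrt\ell$, so interlacing gives

$$\lambda_K(M)\ge\lambda_{K+1}(H+\Delta)-\|S+R\|\ge\sqrt\ell/q-\|S\|-o_P(1).$$

Since $\ell$ is arbitrary, $\lambda_K(M)>E_0$ w.h.p., and the Claim follows in this case.

**Bounded eigenvalues when $q\to\infty$.** We first show that their eigenvectors are asymptotically orthogonal to the signal. We use spectral measures, as in [Noi21]. Let $y$ be as in Lemma 4, let $z=E'+i\delta$, and put $\zeta=-1/m(z)$. Multiplying the second identity of Lemma 4 by $y^\top(M-z)^{-1}$ gives

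$$y^\top(M-z)^{-1}y=\frac1{\bar\mu_l-\zeta}+o_P(1).$$

We have $z=\zeta+1/\zeta$ and $|\zeta|>1\ge|\bar\mu_l|$. Therefore

$$\delta=\Im\zeta\,(1-|\zeta|^{-2})\le2\,\Im\zeta\,(|\zeta|-1)\le2|\zeta-\bar\mu_l|^2.$$

Every unit eigenvector $u$ with eigenvalue within $\delta$ of $E'$ thus satisfies

$$\langle u,y\rangle^2\le2\delta\,\Im\, y^\top(M-z)^{-1}y\le3\sqrt\delta+o_P(1).$$

Cover $[-E_0,E_0]$ by finitely many such intervals, let $\delta\to0$, and apply Lemma 2. This gives $\|Su\|=o_P(1)$, uniformly over unit eigenvectors with eigenvalue $|E|\le E_0$. By Lemma 1, with the same uniformity,

$$\|(N-E)u\|_1=\|(S+\Delta+R)u\|_1=o_P(\sqrt n).\tag{4}$$

Let $J$ be the set of coordinates where $|(N-E)u|$ exceeds $n^{-1/2}$. Let $\Pi_J$ be the projection that sets these coordinates to zero. By (4), $|J|=o_P(n)$ and $\|\Pi_J(N-E)u\|=o_P(1)$. So for any fixed $\delta>0$, w.h.p. every such $u$ satisfies

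$$\|\Pi_J(N-E')u\|\le2\delta^2$$

for some $J$ with $|J|\le\delta n$ and some $E'\in\delta^2\mathbb Z\cap[-E_0,E_0]$.

Let $\mathcal V_{J,E'}$ be spanned by the right singular vectors of $\Pi_J(N-E')$ with singular value at most $\delta$. Then $u$ is within Euclidean distance $2\delta$ of this space.

On a subspace of $\mathcal V_{J,E'}$ of codimension at most $|J|$, the vector $(N-E')v$ vanishes on $J$, so that $\|(N-E')v\|\le\delta\|v\|$. The semicircle density is less than $1/3$. Hence, w.h.p. for all $J$ and $E'$,

$$\dim\mathcal V_{J,E'}\le|J|+\#\{i:|\lambda_i(N)-E'|\le\delta\}\le2\delta n.$$

Add to $\mathcal U$ a $\delta$-net of the unit ball of every $\mathcal V_{J,E'}$. These nets depend only on $N$, and their total size is

$$O\big((e/\delta)^{\delta n}(3/\delta)^{2\delta n}\big).$$

They approximate $u$ within $3\delta$ in Euclidean norm, hence within $3\delta\sqrt n$ in $\ell^1$. Taking $\delta$ small proves the Claim. ∎

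### 6.3 Law of the embedding: proof of Theorem 2

**Eigenvectors.** Since $a\to\infty$ and $\|M-a\,\mathbf e\mathbf e^\top\|=O_P(1)$, we have $\lambda_1(M)\to\infty$ and $u_1=\pm\mathbf e+o_P(1)$.

Let $z=\mu+1/\mu$, so that $m(z)=-1/\mu$ and $m'(z)=1/(\mu^2-1)$. Put

$$W=-\sqrt{\mu^2-1}\,(N-z)^{-1}Y_1.$$

By (3) and Lemma 4, $W^\top W=I+o_P(1)$ and $(M-z)W=o_P(1)$.

Choose $\max(1,\bar\mu_2)<\mu''<\mu'<\mu$, and put $z'=\mu'+1/\mu'<z$. Write $Y=(Y_1,Y')$. By (3),

$$\mu''\,Y'^\top(z'-H)^{-1}Y'=(\mu''/\mu')I+o_P(1),$$

so $H+\mu''Y'Y'^\top\prec z'I$ w.h.p. The matrix $a\,\mathbf e\mathbf e^\top+\mu Y_1Y_1^\top$ has rank at most $K$. Weyl's inequalities and Lemma 2 with $\xi\to0$ now give $\lambda_{K+1}(M)\le z'+o_P(1)$.

Thus only $\lambda_2(M),\dots,\lambda_K(M)$ can approach $z$. It follows that $U'O=W+o_P(1)$ for some orthogonal $O$. Formula (1) follows from (3).

**Rows.** Let $G=(H-z)^{-1}$. It differs from $(N-z)^{-1}$ by a bounded rank-one matrix that is independent of $Y_1$. Hence

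$$W=-\sqrt{\mu^2-1}\,GY_1+o_P(1).$$

Let $\mathbf h$ be the first column of $H$ without its diagonal entry, and let $G'$ be the resolvent of the remaining minor. We work on the event that $G'$ is bounded, which is independent of $\mathbf h$. Schur's formula reads

$$G_{11}=-(z+\mathbf h^\top G'\mathbf h)^{-1},\qquad(G_{j1})_{j>1}=-G_{11}G'\mathbf h.$$

Given $G'$, the variances of $\mathbf h^\top G'\mathbf h$ and $\|G'\mathbf h\|^2$, and the expectation of $\|G'\mathbf h\|_4^4$, are all $O(n^{-1}+n\mathbb EH_{12}^4)=o(1)$. Therefore, in probability,

$$G_{11}\to-\frac1\mu,\qquad\sum_{j>1}G_{1j}^2\to\frac1{\mu^2(\mu^2-1)},\qquad\max_{j>1}|G_{1j}|\to0.$$

Exchangeability also gives $\mathbb E(G^2)_{12}^2=O(1/n)$.

Condition on $H$ and apply Lindeberg's central limit theorem to the two vectors $-\sqrt{\mu^2-1}\sum_{j\ge3}G_{ij}y_j$, for $i=1,2$. They converge to independent Gaussians with covariance $\mu^{-2}I$, and they are independent of the labels of nodes 1 and 2. The diagonal terms contribute $\sqrt{1-\mu^{-2}}\,y_i+o_P(1)$.

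By exchangeability, the empirical average of $\phi$ has the stated mean and a vanishing variance. ∎

### 6.4 Optimal weights: proof of Theorem 3

**Continuous time.** Let $\mathcal H$ be the Sobolev space $H^1(\mathbb R)$ with the norm

$$\|f\|_{\mathcal H}^2=\tfrac12\int(f^2+f'^2).$$

Its reproducing kernel is $e^{-|x-y|}$. On its unit ball, $\|f\|_\infty\le1$ and $\int|(f^2)'|\le2$.

A *window* is a non-zero $w\in L^2(\mathbb R)$ that is non-negative and supported in $[0,\infty)$. Put

$$\Lambda(w)=\sup_{\|f\|_{\mathcal H}=1}\int wf^2,\qquad\theta_c(w)=\frac{\|w\|_2^2}{\Lambda(w)^2}.$$

The operator on $\mathcal H$ with quadratic form $\int wf^2$ is Lipschitz in $w\in L^2$. It is compact, by approximation with compactly supported $w$.

If $f$ is a maximizer, so is $|f|$, and then $\Lambda|f|=e^{-|\cdot|}*(w|f|)>0$. So the top eigenvalue is simple and has a positive eigenfunction. With $V=2w/\Lambda(w)$, this eigenfunction satisfies

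$$-f''+f=Vf,\qquad f'(0)=f(0),\qquad|f'|\le f,\qquad\text{and}\qquad\theta_c(w)=\frac14\int V^2.\tag{5}$$

Conversely, by orthogonality, any positive eigenfunction is the top one.

The matrix $\Sigma$ is the Gram matrix of the kernel at the points $kh$. So the non-zero eigenvalues of $T$ are those of the form $\sqrt s\sum_k\beta_kf(kh)^2$ on $\mathcal H$. The eigenfunction for $\mu_1$ takes the value $(\Sigma c_1)_0$ at $0$.

Let $w_\beta=\beta_k/\sqrt h$ on $[kh,(k+1)h)$, so that $\|w_\beta\|_2=1$. On the unit ball of $\mathcal H$,

$$\Big|\sqrt h\sum_k\beta_kf(kh)^2-\int w_\beta f^2\Big|\le h\|w_\beta\|_\infty\int|(f^2)'|\le2\sqrt h.\tag{6}$$

Since $s/h\to\theta$, we obtain, uniformly over all weights,

$$\mu_1^2\le\frac{\theta}{\theta_c(|w_\beta|)}+o(1).\tag{7}$$

In the other direction, let $w$ be a bounded, piecewise continuous window with exponential decay, and suppose that $\theta_c(w)<\theta$. Take $\beta_k\propto w(kh)$. Under the hypotheses of (b), $w_\beta\to w/\|w\|_2$ in $L^2$ and $q^2\asymp d/h\gg\log n$. By (6), the operators converge in norm. Hence

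$$\mu_1^2\to\theta/\theta_c(w)>1,\qquad\limsup\mu_2<\lim\mu_1,\qquad(\Sigma c_1)_0\to f(0)>0,$$

and Theorem 2 shows that the embeddings are informative.

Exponential weights need one more observation. If $\lambda\to0$, the burn-in condition makes the last weight negligible, and $w_\beta$ is within $o(1)$ of an exponential window in $L^2$. If $\lambda$ is bounded below, then $\Lambda(w_\beta)\le\|w_\beta\|_1\le\sqrt h/\lambda\to0$.

By (7) and Theorem 1, it only remains to compute the infimum of $\theta_c$ in each class.

**All windows.** This is Keller's problem [Kel61], solved by Sz.-Nagy's inequality [SzN41], whose short proof we recall. Let $f_*=\max|f|$. We have

$$f'^2+f^2-f^4/f_*^2\ge|(f^2)'|\sqrt{1-f^2/f_*^2}.$$

The right side integrates to at least $\frac23f_*^2$ on each side of a maximum point. Thus

$$2\|f\|_{\mathcal H}^2\ge\frac43f_*^2+\frac1{f_*^2}\int f^4\ge2\Big(\frac43\int f^4\Big)^{1/2}.$$

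Cauchy–Schwarz gives $\Lambda(w)^2\le\frac34\|w\|_2^2$, that is, $\theta_c(w)\ge\frac43$.

Now take $f=\mathrm{sech}(\cdot-x_0)$ and $w=f^21_{[0,\infty)}$. Since $\|f\|_{\mathcal H}^2=\int_{\mathbb R}f^4=\frac43$,

$$\theta_c(w)\le\frac{16}{9\|w\|_2^2}\longrightarrow\frac43\qquad(x_0\to\infty).$$

**Uniform windows.** Write the length as $\ell=\frac2\omega\arctan\frac1\omega$, which covers all of $(0,\infty)$. Take $f=\cos(\omega(x-\ell/2))$ on $[0,\ell]$, with exponential tails outside. It solves (5) with $V=(1+\omega^2)1_{[0,\ell]}$. Hence $\theta_c=(1+\omega^2)^2\ell/4$, whose minimum is $\theta_{\rm unif}$.

**Exponential windows.** Let $w=e^{-2x/\nu}$ on $[0,\infty)$ and $j=j_{\nu-1}$. Take $f(x)=J_\nu(je^{-x/\nu})$ for $x\ge0$. Bessel's equation gives $-f''+f=(j/\nu)^2wf$.

The identity $yJ_\nu'(y)+\nu J_\nu(y)=yJ_{\nu-1}(y)$ gives $f'(0)=f(0)$, and $f>0$ because $j_{\nu-1}<j_\nu$. By (5), $\theta_c=j^4/(16\nu^3)$.

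**Non-increasing windows.** By density, assume that $w$ is $C^1$ on $[0,\infty)$ with $w'<0$. We use the Riccati substitution $v=-f'/f$, familiar from Lieb–Thirring inequalities [BL00]. With $\psi(v)=1-v^2$, (5) gives

$$v(0)=-1,\qquad|v|\le1,\qquad v'=V-\psi(v).$$

We have $v'(0)>0$, and $v''=V'<0$ at any zero of $v'$. So $v'$ has at most one zero and is negative after it. In particular, $v$ has a limit, which must be $\pm1$ because $V\to0$. Since $f\in L^2$, the limit is $1$. As $v\le1$, it follows that $v'>0$ everywhere.

We can therefore view $V$ as a decreasing function of $v$, with $V>\psi$, and write

$$\theta_c(w)=\frac14\int_{-1}^1\frac{V^2}{V-\psi}\,dv.\tag{8}$$

As a function of $V$, the integrand decreases on $(\psi,2\psi]$ and increases afterwards.

On $[-1,0]$, the function $V$ decreases while $2\psi$ increases from $0$ to $2$. Let $1+\omega^2\in(1,2]$ be their common value where they cross, and take $\omega=1$ if they do not cross. Define

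$$V_\omega=1+\omega^2\ \text{ on }[-1,v_\omega],\qquad V_\omega=2\psi\ \text{ on }[v_\omega,1].$$

At every point, $V_\omega$ lies between $V$ and $2\psi$. So replacing $V$ by $V_\omega$ does not increase (8). The resulting integral is the expression minimized in the definition of $\theta_{\rm mono}$.

Conversely, solve $v'=V_\omega(v)-\psi(v)$ from $v(0)=-1$, and set $f=\exp(-\int_0^xv)$. This solves (5) for a non-increasing window that is first flat and then of the form $2\,\mathrm{sech}^2(x-x_1)$. So each of these values is attained.

Finally, the integrand in (8) is at least $4\psi$, and $\int_{-1}^1\psi=4/3$. For $V=V_\omega$, it exceeds $4\psi$ by a fixed amount near $v=-1$. Hence $\theta_{\rm mono}>4/3$. ∎

## 7 Conclusion and outlooks

For slowly moving communities, SC on a time average needs exactly $4/3$ times the Kesten–Stigum signal-to-noise ratio when the weights are chosen optimally. The exponential window of [KV22] can be improved from about $1.61$ down to $4/3$ by changing its shape, and no further.

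Our lower bound concerns deterministic weights, and regular ones in the case of the Laplacian. Weights learned from the same graphs are not covered. We also do not claim that $\theta=1$ is the information-theoretic limit. Above the threshold, Theorem 2 turns the choice of the most accurate window into an explicit variational problem, which we leave open.

## References

- [BBP05] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
- [BCSvH24] A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel. Matrix concentration inequalities and free probability II. Preprint, 2024.
- [BBK20] F. Benaych-Georges, C. Bordenave, A. Knowles. Spectral radii of sparse random matrices. arXiv:1704.02945.
- [BN11] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.
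- [BL00] R. Benguria, M. Loss. A simple proof of a theorem of Laptev and Weidl. *Math. Res. Lett.*, 2000.
- [BvH24] T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *GAFA*, 2024. arXiv:2201.05142.
- [DCT20] L. Dall'Amico, R. Couillet, N. Tremblay. Community detection in sparse time-evolving graphs with a dynamical Bethe-Hessian. *NeurIPS*, 2020.
- [DHL26] H. Du, H. Hu, S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
- [ER60] P. Erdős, A. Rényi. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.
- [GZC+16] A. Ghasemian, P. Zhang, A. Clauset, C. Moore, L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys. Rev. X*, 2016.
- [HWF20] S. Huang, H. Weng, Y. Feng. Spectral clustering via adaptive layer aggregation for multi-layer networks. arXiv:2012.04646.
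- [Kel61] J. B. Keller. Lower bounds and isoperimetric inequalities for eigenvalues of the Schrödinger equation. *J. Math. Phys.*, 1961.
- [KV22] N. Keriven, S. Vaiter. Sparse and smooth: improved guarantees for spectral clustering in the dynamic stochastic block model. *Electron. J. Statist.*, 2022. arXiv:2002.02892.
- [LLV17] C. M. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms*, 2017.
- [Leh99] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.
- [LR15] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.
- [LL24] K. Z. Lin, J. Lei. Dynamic clustering for heterophilic stochastic block models with time-varying node memberships. arXiv:2403.05654.
- [NN12] R. R. Nadakuditi, M. E. J. Newman. Graph spectra and the detectability of community structure in networks. *Phys. Rev. Lett.*, 2012.
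- [Noi21] N. Noiry. Spectral measures of spiked random matrices. *J. Theoret. Probab.*, 2021.
- [PN26] A. Pambukyan, H. Nersisyan. Sliding-window detection of hidden regimes under stochastic switching. arXiv:2611.34905.
- [Pas72] L. Pastur. On the spectrum of random matrices. *Theoret. Math. Phys.*, 1972.
- [PZ19] M. Pensky, T. Zhang. Spectral clustering in the dynamic stochastic block model. *Electron. J. Statist.*, 2019.
- [SzN41] B. Sz.-Nagy. Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Sci. Math. (Szeged)*, 1941.
- [TSSM16] D. Taylor, S. Shai, N. Stanley, P. J. Mucha. Enhanced detectability of community structure in multilayer networks through layer aggregation. *Phys. Rev. Lett.*, 2016.
- [YCZ+11] T. Yang, Y. Chi, S. Zhu, Y. Gong, R. Jin. Detecting communities and their evolutions in dynamic social networks: a Bayesian approach. *Mach. Learn.*, 2011.
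- [YLS24] X. Yang, B. Lin, S. Sen. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. Preprint, 2024.
- [YSL26] X. Yang, S. Sen, Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

## A Additional proofs

### A.1 Proof of Lemma 1

The norm in the first statement is dual to the $\ell^\infty\to\ell^2$ norm used for sparse graphs in [LLV17]. Let $Z$ have independent centered entries of variance at most $v^2/n$, and rows $Z_i$. For $\|u\|\le1$, we have $\mathbb E\|Zu\|_1\le v\sqrt n$. Symmetrization and contraction, with independent signs $\epsilon_i$, give

$$\mathbb E\sup_{\|u\|\le1}\|Zu\|_1\le v\sqrt n+2\,\mathbb E\Big\|\sum_i\epsilon_iZ_i\Big\|\le3v\sqrt n.$$

Apply this to the triangular halves of $H$, and to those of $\Delta$ given $\mathcal F$.

For the second statement we use [BBK20, Theorem 2.6 and (2.4), arXiv numbering]. Let $Z$ be symmetric with independent centered upper entries, $\mathbb EZ_{ij}^2\le1/n$ and $|Z_{ij}|\le1/q_0$, where $2\le q_0\le n^{1/13}$. Then

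$$\mathbb E\|Z\|\le2+C\sqrt{\log n}/q_0,\qquad\mathbb P\big(\|Z\|\ge\mathbb E\|Z\|+x\big)\le2e^{-cq_0^2x^2}.$$

Put $\bar q=\min(q,\log n)$, so that $\bar q\gg\sqrt{\log n}$. Each entry of $H$, or of $\Delta$ given $\mathcal F$, is a sum of independent centered terms bounded by $1/\bar q$, with total variance at most $1/n$. By Bennett's inequality, it exceeds $10/\bar q$ in modulus with probability at most

$$2\big(e\bar q^2/(10n)\big)^{10}\le n^{-9}.$$

Truncating at this level and recentering therefore changes the matrix by $o_P(1)$. The quoted bound gives $\|H\|\le2+o_P(1)$. Applied to $\Delta/\xi$, it gives $\|\Delta\|\le2\xi+o_P(1)$ for every fixed $\xi>0$. ∎

### A.2 Proof of Lemma 2

We have

$$\sum_l\mu_l^2=s\sum_{j,k}\beta_j\beta_k\eta^{2|j-k|}\le\theta_n,$$

so only finitely many indices are kept. The covariance is the identity because $c_l^\top\Sigma c_{l'}=1_{l=l'}$. From $\mu_lc_l=\sqrt s\,\mathrm{diag}(\beta)\Sigma c_l$ and Cauchy–Schwarz,

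$$|\mu_l|\,\|c_l\|_1\le\sqrt{s\|\Sigma\|}\le\sqrt{2\theta_n}.$$

So the rows are bounded.

Let $y_{il}=\sum_kc_{lk}x_{ik}$. Since $\sqrt s\,\mathrm{diag}(\beta)=\sum_l\mu_lc_lc_l^\top$, for $i\ne j$ we have

$$nS_{ij}=\sum_l\mu_l\langle y_{il},y_{jl}\rangle.$$

Let $S'$ be the zero-diagonal matrix formed from the discarded terms. Then $S-Y\mathcal DY^\top-S'$ has norm $o(1)$, deterministically.

Put $\zeta_k=\langle x_{1k},x_{2k}\rangle$. For $j\le k\le l\le m$, the Markov property and reversibility give

$$\mathbb E\,\zeta_j\zeta_k\zeta_l\zeta_m=\eta^{2(k-j)+2(m-l)}\,\mathbb E\,\zeta_k^2\zeta_l^2.$$

Hence $\mathbb E(nS_{12})^4\le24K^4\theta_n^2$. The kept terms are bounded, so $\mathbb E(nS'_{12})^4=O(1)$ as well.

Now expand $\mathbb E\,\mathrm{tr}\,S'^4$. By Hölder's inequality, the $O(n^3)$ terms with a repeated index contribute $O(1/n)$. The terms with four distinct indices contribute at most

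$$(K-1)\sum_{l\text{ discarded}}\mu_l^4\le K\theta\xi^2+o(1).\qquad∎$$

### A.3 Proof of Lemma 3

Put $Z=H+S+\Delta+R$, so that $\|Z\|=O_P(1)$, and let $a'=a(1-1/n)$. Then $D_{ii}/\sqrt d=a'+(Z1)_i$.

Given the labels, $D_{ii}$ has mean $(1+o(1))d\|\beta\|_1$ and variance at most $d$, and its summands are at most $\|\beta\|_\infty$. Since $\|\beta\|_1\|\beta\|_\infty\ge1$, Bernstein's inequality bounds the probability of a deviation $\xi d\|\beta\|_1$ by $2e^{-\xi^2q^2/4}$, for $\xi\le1$. A union bound shows that

$$F:=(a'\sqrt d\,D^{-1})^{1/2}=I+o_P(1).$$

By (2),

$$a'\mathcal L(A^\beta)+\tfrac anI=a\,(F\mathbf e)(F\mathbf e)^\top+FZF+\tfrac an(I-F^2).$$

We have $1-F_{ii}^2=F_{ii}^2(Z1)_i/a'$ and $|(Z1)_i|\le\sqrt n\,\|Z\|$. So the last term is $O_P(n^{-1/2})$.

Divide by $\|F\mathbf e\|^2=1+o_P(1)$, and conjugate by the plane rotation that takes $F\mathbf e/\|F\mathbf e\|$ to $\mathbf e$. The result is $a\,\mathbf e\mathbf e^\top+Z+o_P(1)$. ∎

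### A.4 Proof of Theorem 4

**Construction.** Let $\bar\Sigma_{jl}$ be the average of $e^{-|x-y|}$ over $[(j-1)b,jb]\times[(l-1)b,lb]$. This matrix is positive definite, and $\bar\Sigma_{jl}\ge e^{-b(|j-l|+1)}$.

Put $\kappa=\theta b$, and let $\rho$ be the top eigenvalue of the matrix with entries $\kappa\bar\Sigma_{jl}^2$. Testing on the constant vector gives $\liminf_{L\to\infty}\rho\ge\theta be^{-2b}\coth b$. Since $\theta>1$, we can fix $b$ small and then $L$ large so that $\rho>1$.

Let $\varphi_j$ be the columns of $\bar\Sigma^{1/2}$, and define

$$B_j=\sqrt\kappa\,\varphi_j\varphi_j^\top,\qquad\Psi(Z)=\sum_jB_jZB_j.$$

Apply (2) and Lemma 1 to each block. Since $sr\to\kappa$, we get $\mathcal M=\mathcal N+\mathcal S+o_P(1)$, where

$$\mathcal N=\sum_jB_j\otimes H_j-\Psi(I)\otimes I,\qquad\mathcal S=\frac{\sqrt\kappa}{rn}\sum_{k<Lr}B_{j(k)}\otimes X_kX_k^\top.$$

Here $j(k)$ is the block containing $k$. The $H_j$ are independent of each other and of the labels.

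**The noise stays below 1.** We combine two known results, as is done for spiked models in [BCSvH24].

The first is [BvH24, Section 2.3.2]. Let $\mathcal N$ be a symmetric matrix of dimension $O(n)$, equal to its mean plus a sum of independent centered matrices of norm at most $R_0$. Suppose that $\|\mathbb E(\mathcal N-\mathbb E\mathcal N)^2\|=O(1)$, that the covariance matrix of its entries has norm $o(\log^{-3}n)$, and that $R_0=o(\log^{-2}n)$. Then $\lambda_1(\mathcal N)$ is at most $o_P(1)$ above the upper spectral edge of the semicircular model with the same mean and covariance.

These hypotheses hold here, because the covariance has norm $O(1/n)$ and $R_0=O((rd)^{-1/2})$. The second result is Lehner's formula [Leh99], by which this edge converges to

$$\inf_{Z\succ0}\lambda_1\big(Z^{-1}+\Psi(Z)-\Psi(I)\big).$$

Let $(v_j)$ be a positive eigenvector for $\rho$, and put $Z_0=\sum_jv_j\varphi_j\varphi_j^\top\succ0$. Then $\Psi(Z_0)=\rho Z_0$. For $Z=I-\xi Z_0$, the matrix in Lehner's formula is $I-\xi(\rho-1)Z_0+O(\xi^2)$. Hence $\lambda_1(\mathcal N)\le1-2c$ w.h.p., for some $c>0$. We work on this event.

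**The signal reaches 1.** For $E\ge1-c$, let $\mathcal G(E)=(E-\mathcal N)^{-1}$. Let $Q_n(E)$ be the average over the nodes $i$ of its $L\times L$ diagonal blocks $\mathcal G_{ii}(E)$.

At $E=1$, Schur's formula and the variance bound of Section 6.3 give

$$\mathcal G_{ii}^{-1}=I+\Psi(I)-\Psi(Q_n)+o_P(1).$$

Multiply by $\mathcal G_{ii}$ and average over $i$, using boundedness and exchangeability. By compactness, $Q_n(1)$ is within $o_P(1)$ of a bounded symmetric solution $Q$ of

$$I-Q=Q\,\Psi(I-Q).$$

For any such solution, put $\gamma_j=\varphi_j^\top(I-Q)\varphi_j$ and $\Xi_{jl}=\kappa\bar\Sigma_{jl}\,\varphi_j^\top Q\varphi_l$. The equation gives $\Xi\gamma=\gamma$. If $\gamma=0$, it gives $Q=I$, and then $\lambda_1(\Xi)=\rho$. In both cases, $\lambda_1(\Xi)\ge1$.

Let $\bar X_j$ be the average of the $X_k$ over block $j$, and let $\mathcal W=\sqrt{\kappa/n}\,(\varphi_j\otimes\bar X_j)_{j\le L}$. By convexity, $\mathcal S\succeq\mathcal W\mathcal W^\top$. By (3),

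$$\mathcal W^\top\mathcal G(1)\mathcal W=\Xi\otimes I+o_P(1).$$

It follows that $E_1:=\lambda_1(\mathcal M)\ge1-o_P(1)$. The leading eigenvector $u$ therefore satisfies $u^\top\mathcal Su\ge c$ w.h.p.

Put $F_k=n^{-1/2}(I\otimes X_k)^\top u$. Since $\|F_k\|\le\sqrt K$, there is $c'>0$ such that w.h.p.

$$\frac1r\sum_{k<Lr}\|F_k\|\ge c'.\tag{9}$$

**The correlation extends to the present.** By (3) and a finite grid in $E$, uniformly in $k$ and $l$,

$$\mathbb E\sup_{E\ge1-c}\Big\|\tfrac1n(I\otimes X_k)^\top\mathcal G(E)(I\otimes X_l)-e^{-h|k-l|}Q_n(E)\otimes I\Big\|\to0.$$

A finite grid suffices because both terms are uniformly Lipschitz in $E$ and are $O(1/E)$. Insert this into $u=\mathcal G(E_1)\mathcal Su+o_P(1)$. With the bounded matrices $P_l=\sqrt\kappa\,Q_n(E_1)B_{j(l)}\otimes I$, we obtain

$$F_k=\frac1r\sum_{l<Lr}e^{-h|k-l|}P_lF_l+\epsilon_k,\qquad\|\epsilon_0\|+\frac1r\sum_{k<Lr}\|\epsilon_k\|=o_P(1).$$

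Subtract $e^{hk}$ times the equation for $F_0$. All terms with $l\ge k$ cancel. Since $hk\le Lb$,

$$\|F_k\|\le C\big(\|F_0\|+\|\epsilon_0\|\big)+\|\epsilon_k\|+\frac Cr\sum_{l<k}\|F_l\|.$$

The discrete Gronwall inequality gives $\frac1r\sum_{k<Lr}\|F_k\|\le C'\|F_0\|+o_P(1)$. Together with (9), this bounds $\|F_0\|=n^{-1/2}\|U^\top X_0\|_F$ below by a positive constant w.h.p. ∎
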